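# Which Smoothing Exact Penalty Functions Have Convergent Trajectories on Strictly Complementary Convex Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*—For each member $\phi$ of Liu's family of smoothing functions and each Hölder class of data, we decide whether the minimizers of the smoothed $l_1$ penalty function must converge to one point as the smoothing vanishes. The programs are convex, with a compact optimal set, a strictly complementary solution, and no optimal segment on which all constraints are constant. For $C^\infty$ data, convergence always holds if and only if $\phi'(-t)$ is regularly varying and $t^2\phi'(-t)$ has a limit in $(0,\infty]$ as $t\to\infty$. Hyperbolic smoothing lies exactly on this threshold and converges, whereas softplus and quadratic smoothing can oscillate forever over a box. We also identify the limit, which at the threshold depends on the Hessian of the Lagrangian.**

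***Index Terms*—Smoothing penalty function, Convex programming, Penalty trajectory, Strict complementarity, Regular variation.**

## I. Introduction

Penalty methods replace the problem

$$(P)\qquad \min f_0(x)\quad\text{s.t. } f_i(x)\le 0,\ i=1,\dots,m,$$

by unconstrained problems. Throughout, $f_0,\dots,f_m:R^n\to R$ are convex and continuously differentiable. In [1], Liu smoothed the exact penalty function $L_1(x,\beta)=f_0(x)+\beta\sum_i f_i^+(x)$ of [2] to

$$L(x,\beta,r)=f_0(x)+r\sum_{i=1}^m\phi\Big(\frac{\beta f_i(x)}{r}\Big),\tag{1}$$

where $\phi$ ranges over a large family. Under a generalized MFCQ condition and a gradient bound, Liu showed that the iterates of the resulting algorithm are eventually feasible (see also [3]). This leaves open whether the iterates converge when (P) has several solutions, and whether the choice of $\phi$ matters.

The convergence of penalty trajectories has a long history. For the logarithmic barrier, McLinden [4] obtained it from strict complementarity, and Monteiro and Zhou [5] from analyticity. In [6], Auslender, Cominetti and Haddou treated general penalty functions for linear programs. Cominetti [7] and Champion [8] extended this to quasi-analytic and tubular convex data, under asymptotic conditions on the penalty function. Definability in an o-minimal structure is another sufficient condition [9].

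In the opposite direction, Gilbert, Gonzaga and Karas [10] built $C^\infty$ convex programs with oscillating central paths, and Bolte and Pauwels [11] gave further counterexamples. To our knowledge, no necessary and sufficient condition on $\phi$ was known, even for linear programs. Nor was it known whether strict complementarity can replace analyticity for the functions (1).

We settle both questions in Theorem 2.1, under assumptions (H1)–(H3) below. The answer depends only on the tail $\phi'(-t)$. Smoother data permit a thinner tail, but this gain stops at the rate $t^{-2}$, and $C^\infty$ data are no better than $C^{2,1}$ data. Of the five functions listed in [1], only the hyperbolic one always converges for $C^\infty$ data.

Several tools come from earlier work. Identifying limits by rescaling follows Attouch [12]. Our second-order estimate and Example 4.2 are related to Kiselman's work on shadows of convex bodies [13]. The alternately tilted pieces in Section IV are in the spirit of [10]. Theorem 4.1 uses the classical additivity argument of regular variation [14].

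Section II gives the setting and the main theorem. Section III proves sufficiency, Section IV proves necessity, and Section V concludes.

## II. Smoothing penalty functions

The family of [1] consists of the functions $\phi:R\to R_+$ such that

(a1) $\phi$ is convex and $C^1$, with $\phi'(0)>0$;

(a2) $\phi(t)\ge t$ for $t>0$;

(a3) $\phi(t)$ has a finite limit as $t\to-\infty$;

(a4) $\phi(t)/t\to1$ as $t\to+\infty$.

These imply $0\le\phi'\le1$ and $t^+\le\phi(t)\le t^++\phi(0)$. Put

$$p(t)=\phi'(-t).$$

Then $p$ is continuous, nonincreasing and integrable on $(0,\infty)$, so $tp(t)\to0$ as $t\to\infty$.

Among the examples of [1], the hyperbolic function $\phi_2(t)=(t+\sqrt{t^2+4})/2$ has $t^2p(t)\to1$. The softplus function $\phi_1(t)=\log(1+e^t)$ and the piecewise exponential functions $\phi_3,\phi_4$ have exponentially small tails. The piecewise quadratic function $\phi_5$ has $p(t)=0$ for $t\ge1$.

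Let $X(\beta,r)$ be the set of minimizers of $L(\cdot,\beta,r)$.

**Algorithm 2.1** ([1, Algorithm 4.1])

Step 0. Set $\beta_0=r_0=1$ and $k=0$.

Step 1. Choose $x^k\in X(\beta_k,r_k)$.

Step 2. Halve $r_k$ if $\|f^+(x^k)\|\le r_k$, and double $\beta_k$ if $x^k$ is infeasible. Call the resulting values $r_{k+1},\beta_{k+1}$.

Step 3. Increase $k$ by one and return to Step 1.

Let $S$ be the optimal set of (P) and $f^*$ the optimal value. A *multiplier* is a vector $\lambda\ge0$ with $f_0+\sum_i\lambda_if_i\ge f^*$ on $R^n$. Equivalently, it satisfies the KKT conditions at one, and hence every, point of $S$. We use three assumptions.

(H1) $S$ is nonempty and compact.

(H2) There are $\bar x\in S$ and a multiplier $\bar\lambda$ with $\bar\lambda_i-f_i(\bar x)>0$ for all $i$.

(H3) There is no nontrivial segment in $S$ on which $f_1,\dots,f_m$ are all constant.

Assumption (H3) holds if the constraints include a bound on every variable, or if one constraint is strictly convex. For linear programs, (H1) implies the other two.

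**Proposition 2.1** Suppose that (H1) holds and some multiplier $\bar\lambda$ has $\max_i\bar\lambda_i<\beta$. Then the sets $X(\beta,r)$, $0<r\le1$, are nonempty and uniformly bounded, and their limit points as $r\to0$ lie in $S$.

**Proof.** Since $L_1\ge f^*+\sum_i(\beta-\bar\lambda_i)f_i^+$, the convex function $L_1(\cdot,\beta)$ has the compact set of minimizers $S$. It therefore has bounded level sets. Now use $L_1\le L\le L_1+mr\phi(0)$. ■

**Definition 2.1** The trajectory *converges* for a given $\beta$ if there is $x^*$ with $\sup_{x\in X(\beta,r)}\|x-x^*\|\to0$ as $r\to0$. We call $\phi$ *convergent on a class* of functions if this holds for every program with data in that class satisfying (H1)–(H3), and every $\beta>\max_i\bar\lambda_i$.

The following condition says that the tail is regularly or rapidly varying.

(R) $p>0$, and there is $\alpha\in[1,\infty]$ such that $p(st)/p(t)\to s^{-\alpha}$ as $t\to\infty$, for every $s>1$.

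Here $s^{-\infty}=0$. If $\alpha=\infty$, then $p$ decays faster than every power. All Hölder conditions below are local.

**Theorem 2.1** Let $\phi$ satisfy (a1)–(a4), and take all limits as $t\to\infty$.

(a) $\phi$ is not convergent on $C^1$.

(b) For $0<\gamma\le1$, it is convergent on $C^{1,\gamma}$ if and only if (R) holds and $t^{1+\gamma}p(t)\to\infty$.

(c) It is convergent on $C^2$, or on $C^{2,\gamma}$ with $0<\gamma<1$, if and only if (R) holds and $t^2p(t)\to\infty$.

(d) It is convergent on $C^{2,1}$, on $C^\infty$, or on any class between them, if and only if (R) holds and $t^2p(t)$ has a limit in $(0,\infty]$.

(e) It is convergent on the affine functions, or on the real analytic functions, if and only if (R) holds.

The proof is completed in Section IV. Every counterexample used there works for all $\beta\ge1$, so a larger penalty parameter does not help.

## III. Convergence

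### A. Preparation

Assume (H1)–(H3), $\beta>\max_i\bar\lambda_i$, and (R) with $\alpha<\infty$. Replacing each constraint $f_i$ by $\beta f_i$, we take $\beta=1$. Put

$$A=\{i:\bar\lambda_i>0\},\qquad N=\{1,\dots,m\}\setminus A.$$

The constraints in $A$ vanish on $S$. Those in $N$ are negative at $\bar x$, so every multiplier vanishes on $N$.

We first rescale the terms in $N$. Define

$$\theta_r(v)=\int_{-1}^v\frac{p(-u/r)}{p(1/r)}\,du,\qquad \theta(v)=\int_{-1}^v|u|^{-\alpha}du\quad(v\le0).$$

Then $r\phi(v/r)=r\phi(-1/r)+p(1/r)\theta_r(v)$, and $\theta(0)=\infty$. By (R) and dominated convergence, $\theta_r\to\theta$ on $(-\infty,0)$. Since these functions are nondecreasing,

$$r\to0,\ v_r\to v\le0\quad\Longrightarrow\quad\theta_r(v_r)\to\theta(v).\tag{2}$$

Put $B_r=\sum_{i\in N}\theta_r\circ f_i$ and, on $S$, $B=\sum_{i\in N}\theta\circ f_i$. Note that $B(\bar x)<\infty$.

If $B$ is finite and affine on a segment, so is each of its convex terms. As $\theta$ is increasing and strictly convex, each $f_i$ is then constant on that segment. By (H3), $B$ is therefore strictly convex where it is finite.

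We next consider the terms in $A$.

**Proposition 3.1** There is a multiplier $\lambda$, positive on $A$, such that for every $x\in S$ some $d\in R^n$ satisfies

$$\phi'(\nabla f_i(x)^Td)=\lambda_i,\qquad i\in A.$$

**Proof.** Fix $x\in S$ and write $u_i=\nabla f_i(x)^Td$. For every multiplier $\mu$, the KKT conditions give

$$J_x(d):=\nabla f_0(x)^Td+\sum_{i\in A}\phi(u_i)=\sum_{i\in A}[\phi(u_i)-\mu_iu_i].$$

For $\mu=\bar\lambda$ the last sum is coercive in $u$, since $0<\bar\lambda_i<1$. As $u$ ranges over a subspace, $J_x$ has a minimizer. At this minimizer set $\lambda_i=\phi'(u_i)>0$ for $i\in A$, and set $\lambda_i=0$ for $i\in N$. Stationarity shows that $\lambda$ is a multiplier.

Let $\Psi(\mu)=\sum_{i\in A}\inf_u[\phi(u)-\mu_iu]$. Then $\Psi(\lambda)=\min J_x\ge\Psi(\mu)$ for every multiplier $\mu$, and equality forces $\mu_i=\phi'(u_i)$ on $A$. Thus $\lambda$ is the unique multiplier maximizing $\Psi$, and it does not depend on $x$. ■

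For $i\in A$, let

$$\psi_i(u)=\phi(u)-\lambda_iu-\min_v[\phi(v)-\lambda_iv].$$

This nonnegative convex function vanishes exactly on the closed interval $U_i=\{u:\phi'(u)=\lambda_i\}$. Put

$$\ell=f_0+\sum_{i\in A}\lambda_if_i-f^*,\qquad W_r(x)=\ell(x)+r\sum_{i\in A}\psi_i\big(f_i(x)/r\big).$$

Both functions are nonnegative. Also $W_r$ is convex, because it differs from $f_0+r\sum_{i\in A}\phi(f_i/r)$ by a constant. Up to a term independent of $x$,

$$\frac{L(x,1,r)}{p(1/r)}=\frac{W_r(x)}{p(1/r)}+B_r(x).\tag{3}$$

For $C^2$ data and $x\in S$, define

$$h(x)=\min\Big\{\tfrac12d^T\nabla^2\ell(x)d:\ \nabla f_i(x)^Td\in U_i,\ i\in A\Big\}.\tag{4}$$

This convex quadratic program is feasible by Proposition 3.1 and bounded below, so its minimum is attained.

**Proposition 3.2** Let $x\in S$ and $r\to0$.

(i) For $C^{1,\gamma}$ data, some $d$ satisfies $W_r(x+rd)=O(r^{1+\gamma})$.

(ii) For $C^2$ data, a solution $d$ of (4) satisfies $r^{-2}W_r(x+rd)\to h(x)$.

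(iii) For $C^{2,1}$ data, $\liminf r^{-2}W_r(x_r)\ge h(x)$ whenever $x_r\to x$. Moreover, $h$ is convex on $S$.

**Proof.** Write $g_i=\nabla f_i(x)$, and take $d$ with $g_i^Td\in U_i$ for $i\in A$. For $C^{1,\gamma}$ data, $f_i(x+rd)/r=g_i^Td+O(r^\gamma)$. Since $\psi_i=\psi_i'=0$ on $U_i$,

$$W_r(x+rd)=\ell(x+rd)+o(r^{1+\gamma}).$$

As $\ell(x)=0$ and $\nabla\ell(x)=0$, this proves (i) and, with $\gamma=1$, (ii).

In (iii), $x_r-x$ may be much larger than $r$, so we use convexity in place of a Taylor expansion at $x_r$. Passing to a subsequence, we may assume $W_r(x_r)=O(r^2)$. Then $u_i=f_i(x_r)/r$ satisfies $\psi_i(u_i)\to0$, and so $\operatorname{dist}(u_i,U_i)\to0$.

Let $d$ solve (4). Its KKT conditions give numbers $\mu_i$ with

$$\nabla^2\ell(x)d=\sum_{i\in A}\mu_ig_i,\qquad \mu_i(u-g_i^Td)\ge0\quad(u\in U_i).\tag{5}$$

Since $\lambda_i>0$, the function $\ell_r=\ell-r\sum_{i\in A}\mu_if_i$ is convex for small $r$. At $z=x+rd$, the Lipschitz continuity of $\nabla^2\ell$ and (5) give $\nabla\ell_r(z)=O(r^2)$. Hence

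$$\ell_r(x_r)\ge\ell_r(z)-O(r^2)\|x_r-z\|=\ell_r(z)-o(r^2).$$

Expanding $\ell(z)$ and $f_i(z)$, we obtain

$$r^{-2}\ell(x_r)\ge h(x)+\sum_{i\in A}\mu_i(u_i-g_i^Td)-o(1)\ge h(x)-o(1).$$

Since $W_r\ge\ell$, the lower bound follows.

Finally, take $x,x'\in S$ with solutions $d,d'$ of (4). Apply the lower bound to a convex combination of $x+rd$ and $x'+rd'$. The convexity of $W_r$ and (ii) give the convexity of $h$. ■

### B. Convergence

**Theorem 3.1** Under the assumptions and normalization of Section III-A, let $r_k\to0$ and $x^k\in X(1,r_k)$.

(i) If the data are $C^{1,\gamma}$ and $r_k^{1+\gamma}/p(1/r_k)\to0$, then $x^k$ converges to the unique minimizer of $B$ on $S$.

(ii) If the data are $C^{2,1}$ and $r_k^2/p(1/r_k)\to\kappa\in[0,\infty)$, then $x^k$ converges to the unique minimizer of $B+\kappa h$ on $S$.

**Proof.** By Proposition 2.1, the sequence is bounded and any limit point $x^*$ lies in $S$. Fix $x\in S$ and take $d$ from Proposition 3.2. The value of (3) at $x^k$ is at most its value at $x+r_kd$. Pass to the limit along a subsequence converging to $x^*$, using (2).

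In case (i), $W_r\ge0$ and Proposition 3.2(i) give $B(x^*)\le B(x)$. In case (ii), parts (ii) and (iii) give

$$B(x^*)+\kappa h(x^*)\le B(x)+\kappa h(x).$$

In both cases the function being minimized is finite at $\bar x$ and strictly convex where finite. So the limit point is unique. ■

**Remark 3.1** If $p(t)=1/(t\log^2t)$ for large $t$, then (i) applies for every $\gamma$, and the limit is the analytic center of $S$. For $\phi_2$ and $C^{2,1}$ data, the limit minimizes $\sum_{i\in N}1/|f_i(x)|+h(x)$.

The next result is essentially that of [6] and [7]. We include a proof for the present family.

**Theorem 3.2** If (R) holds, then $\phi$ is convergent on the real analytic functions.

**Proof.** Take $\beta=1$. Suppose that $x\ne y$ are limit points of the trajectory, and put $z=(x+y)/2$. Let $I$ index the constraints that are not constant on $[x,y]$. By (H3), $I\neq\emptyset$. By convexity,

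$$f_i(z)<\max\{f_i(x),f_i(y)\}\le0,\qquad i\in I.$$

The other constraints and $f_0$ are constant on the whole line through $x$ and $y$, by analyticity. Being convex, they are constant on every parallel line. Hence minimizers $x^k\to x$ satisfy

$$\sum_{i\in I}\phi\big(f_i(x^k)/r_k\big)\le\sum_{i\in I}\phi\big(f_i(x^k+z-x)/r_k\big),\tag{6}$$

and the same holds with $y$ in place of $x$.

If $\alpha<\infty$, then (2) and (6) show that $\sum_{i\in I}\theta\circ f_i$ is no larger at $x$ and $y$ than at $z$. It is therefore finite and constant on $[x,y]$. As in Section III-A, this contradicts the definition of $I$.

If $\alpha=\infty$, put $M=\max_{i\in I}f_i$, and assume by symmetry that $M(x)\ge M(y)$. Choose $0<s_1<s_2$ with $M(z)<-s_2<-s_1<M(x)$. With $P(t)=\int_t^\infty p$, (6) gives $P(s_1/r_k)\le mP(s_2/r_k)$ for large $k$. This is impossible, since $P(st)=s\int_t^\infty p(su)\,du=o(P(t))$ for $s>1$. ■

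We now connect trajectories with Algorithm 2.1. The first assertion below is the convex case of the finite feasibility in [1] and [3].

**Theorem 3.3** Assume (H1), Slater's condition and $\inf f_0>-\infty$. Then Algorithm 2.1 is well defined, and for large $k$ the point $x^k$ is feasible, $\beta_k$ is a constant $\beta$, and $r_{k+1}=r_k/2$. If also (H2) holds and $\phi'(0)<1$, then $\bar\lambda$ can be chosen with $\max_i\bar\lambda_i<\beta$.

**Proof.** Since $f_0$ is bounded below, a recession direction of $L_1(\cdot,\beta)$ is a common recession direction of $f_0,\dots,f_m$. By (H1) it is zero, so every subproblem has a solution.

A point $x\in X(\beta,r)$ minimizes $f_0+\sum_i\mu_if_i$, where $\mu_i=\beta\phi'(\beta f_i(x)/r)$. Since $u\phi'(u)\ge\phi(u)-\phi(0)$,

$$f_0(z)+\sum_i\mu_if_i(z)\ge L(x,\beta,r)-mr\phi(0),\qquad z\in R^n.\tag{7}$$

Taking a Slater point $z$ bounds $\mu$, independently of $\beta$ and of $r\le1$. An infeasible $x$ has some $\mu_i\ge\beta\phi'(0)$. Thus $\beta_k$ is doubled only finitely often, and the first assertion follows.

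For the feasible iterates, $\mu_i\le\beta\phi'(0)$ and $L\ge f^*$. By (7), a limit point $\mu^*$ of these vectors is a multiplier. If $\phi'(0)<1$, replace $\bar\lambda$ by $(1-\varepsilon)\mu^*+\varepsilon\bar\lambda$ with $\varepsilon>0$ small. ■

## IV. Divergence

### A. Linear programs

**Theorem 4.1** Fix $\beta>0$. Suppose that for every $K>0$ the trajectory converges for the program with constant objective and constraints $-x\le0$, $e^K(x-1)\le0$. Then (R) holds.

**Proof.** With $t=\beta/r$, the minimizers are the solutions of

$$p(tx)=e^Kp\big(e^Kt(1-x)\big).$$

If $p(t_0)=0$, every point of $[t_0/t,1-t_0/t]$ is a solution, which excludes convergence. So $p>0$.

For $u>0$, choose any $\delta>0$ with $p(u)=e^Kp(e^\delta u)$. Then $x=e^K/(e^K+e^\delta)$ is a minimizer for $t=u/x\ge u$. Hence, as $u\to\infty$, $\delta$ has a limit $\Delta(K)\in[0,\infty]$ that is independent of the choices.

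Applying this construction at $u$ and then at $e^\delta u$ gives $\Delta(K+K')=\Delta(K)+\Delta(K')$. As $\Delta$ is nonnegative, $\Delta(K)=K/\alpha$ for some $\alpha\in[0,\infty]$.

Let $s>1$. For large $u$, the ratio $p(su)/p(u)$ is at most $e^{-K}$ if $\Delta(K)<\log s$, and at least $e^{-K}$ if $\Delta(K)>\log s$. It therefore tends to $s^{-\alpha}$. Finally $\alpha\ge1$, since otherwise $2^kp(2^k)$ would eventually increase. ■

### B. Preparation

The remaining examples have variables $w=(x,s)$ or $w=(x,y,s)$. Their constraints are

$$\pm x-2\le0,\qquad -s\le0,\qquad s-2\le0,$$

together with $\pm y-2\le0$ when $y$ is present. We fix any $\beta\ge1$ and write $t=\beta/r$. The objectives will not depend on $\beta$.

Fix a convex $C^\infty$ function $b$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has $b'=1$ on $[1/2,\infty)$.

*Extension.* It suffices to specify a convex $C^1$ objective $F$ on $\|w\|<5$. Take a smooth cutoff $\chi\ge0$, compactly supported in this ball and equal to $1$ on $\|w\|\le4.5$, and put

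$$f_0=\chi F+Mb(\|w\|^2-16).$$

In the sense of distributions, $\nabla^2(\chi F)-\chi\nabla^2F$ is bounded and vanishes on $\|w\|<4.5$. The second term of $f_0$ is convex, with Hessian $2MI$ outside that ball. So for large $M$, $f_0$ is convex, bounded below, as smooth as $F$, and equal to $F$ near the box.

*An oscillating function.* Given $y_j,\eta_j>0$ with $y_{j+1}\le y_j/4$ and $\sum_j\eta_j/y_j<\infty$, define for $|x|<5$

$$g(x,y)=\sum_{j\ge1}\eta_j\,b\Big(\frac y{y_j}-1-\frac{(-1)^jx}{10}\Big),\qquad \Sigma_j=\sum_{i>j}\frac{\eta_i}{y_i}.$$

The function $g$ is convex and $C^1$. It vanishes for $y\le0$ and is positive for $y>0$. It is $C^\infty$ if $\sum_j\eta_jy_j^{-k}<\infty$ for every $k$.

Let $\mu_i\in[0,\eta_i/y_i]$ be the $y$-derivative of the $i$th term. Then $g_y=\sum_i\mu_i$ and $-g_x=\sum_i(-1)^iy_i\mu_i/10$. Also $\mu_i=0$ for $y\le y_i/2$, and $\mu_i=\eta_i/y_i$ for $y\ge2y_i$. Consequently,

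$$y\ge2y_j\ \Longrightarrow\ g_y\ge\eta_j/y_j,\tag{8}$$

$$y\le y_{j-1}/2\ \Longrightarrow\ (-1)^{j+1}g_x\ge\frac{y_j}{10}(g_y-2\Sigma_j).\tag{9}$$

*Stationarity.* In every example, $S$ is the segment on which $|x|\le2$ and the other variables vanish. By Proposition 2.1, the minimizers approach $S$. Put

$$D_t(x)=\beta\big[p(t(2-x))-p(t(2+x))\big].$$

For large $t$, the minimizers satisfy

$$D_t(x)=-F_x,\qquad D_t(y)=-F_y,\qquad F_s=\beta\big[p(ts)-p(t(2-s))\big],\tag{10}$$

where the middle equation is omitted if $y$ is absent.

The function $D_t$ is odd and nondecreasing, and $|D_t(x)|\le\beta p(t)$ for $|x|\le1$. Under (R), monotonicity also gives $D_t(x)=o(p(t))$ as $t\to\infty$ and $x\to0$. This yields two tests for a sequence of minimizers indexed by $j$, with $t\to\infty$.

(T1) If $(-1)^jD_t(x)>\beta p(t)$, then $(-1)^jx>1$.

(T2) If (R) holds and $(-1)^jD_t(x)\ge\delta p(t)$ for a fixed $\delta>0$ and all large $j$, then the sequence diverges. Indeed, $x$ alternates in sign and cannot tend to zero.

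Finally, put $\lambda_0=\phi'(0)/2$, and fix $u_0>0$ with $p(u_0)>\lambda_0$. In Examples 4.1–4.4, $F_s=\lambda_0$ on $S$, and (H1)–(H3) hold with $\bar x=0$ and the multiplier $\lambda_0$ on $-s\le0$. By (10), $p(ts)\to\lambda_0/\beta$. Hence, for large $t$,

$$u_0\le ts\le C,\tag{11}$$

where $C$ may depend on $\beta$.

### C. Examples

**Example 4.1** Let $F=\lambda_0s+g(x,s)$ and $y_j=u_0/(4t_j)$. We choose $t_j$ and $\eta_j$ in one of three ways.

(i) For any $\phi$, take $\eta_j=5^{-j}/t_j$ with $p(t_j)\le\eta_j/j$. This is possible because $tp(t)\to0$. Then $F$ is $C^1$.

(ii) If $p$ decays faster than every power, take $\eta_j=t_j^{-j-1}$ with $p(t_j)\le\eta_j/j$. Then $F$ is $C^\infty$.

(iii) If $\liminf t^{1+\gamma}p(t)<\infty$, take $\eta_j=t_j^{-1-\gamma}$ with $p(t_j)=O(\eta_j)$.

In each case let $t_j$ grow so fast that $t_{j+1}\ge4jt_j$ and $\eta_{j+1}t_{j+1}\le\eta_jt_j/5$. Then $\Sigma_j\le\eta_j/(4y_j)$.

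In case (iii), $F$ is $C^{1,\gamma}$. For $\gamma<1$, its gradients at points a distance $\varepsilon$ apart differ by

$$O\Big(\sum_jy_j^\gamma\min\{1,\varepsilon/y_j\}\Big)=O(\varepsilon^\gamma).$$

For $\gamma=1$, the Hessians of the terms are uniformly bounded and vanish outside the disjoint strips $y_j/2<s<2y_j$.

Let $t\in[t_j,2t_j]$ with $j$ large. By (11), $2y_j\le s\le y_{j-1}/2$. Then (8)–(10) give

$$(-1)^jD_t(x)\ge\eta_j/20.$$

In cases (i) and (ii), (T1) shows that every minimizer has $(-1)^jx>1$. In case (iii), if (R) holds, the trajectory diverges by (T2). ■

The next two examples use

$$F=\lambda_0s+q(y,s)+g(x,y)+b(-y),$$

where $q$ is convex and $C^2$, with $q(0)=0$ and $\nabla q(0)=0$. The parameters are chosen recursively so that

$$y_1=1,\qquad t_j\ge4y_j^{-j-2},\qquad \eta_j=1/t_j,\qquad y_{j+1}=t_j^{-3}.\tag{12}$$

Then $g$ is $C^\infty$, $\eta_j/y_j\le y_j$, and $\Sigma_j\le2t_j^{-3}$.

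Consider a minimizer for $t\in[t_j,2t_j]$, with $j$ large. By (10),

$$g_y=-q_y(y,s)+b'(-y)-D_t(y).$$

If $y\ge2y_j$, the right side is at most $-q_y(0,s)=O(s)=O(1/t_j)$, which contradicts (8). So $y<2y_j$, and by convexity the right side is at least $-q_y(2y_j,s)-\beta p(t_j)$. Now (9) gives

$$(-1)^jD_t(x)\ge\frac{y_j}{10}\Big[-q_y(2y_j,s)-\beta p(t_j)-4t_j^{-3}\Big].\tag{13}$$

**Example 4.2** Suppose that $\liminf t^2p(t)=0$. In (12), require also that $t_j^2p(t_j)\le y_j/j$, and take

$$q(y,s)=\frac{s^2}{5+y}.$$

Then $F$ is $C^\infty$. By (11), $-q_y(2y_j,s)\ge\delta t_j^{-2}$ for a fixed $\delta>0$. For large $j$, (13) yields

$$(-1)^jD_t(x)\ge\delta y_jt_j^{-2}/20>\beta p(t).$$

By (T1), every minimizer with $t\in[t_j,2t_j]$ has $(-1)^jx>1$. ■

**Example 4.3** Suppose that (R) holds and $\liminf t^2p(t)<\infty$. In (12), require also that $t_j^2p(t_j)$ is bounded. We construct $q$ belonging to $C^{2,\gamma}$ for every $\gamma<1$.

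Write $v=(y,s)$. Let $E$ be a smooth convex radial function that vanishes for $\|v\|\le1/2$, has a positive definite Hessian for $1\le\|v\|\le2$, and differs from $\|v\|$ by a constant for $\|v\|\ge3$. Then $\|\nabla E\|\le1$. Let $\zeta$ be smooth, equal to $0$ for $\|v\|\le1$ and to $1$ for $\|v\|\ge2$. For a large constant $K$,

$$T(v)=-2sy\,\zeta(v)+KE(v)$$

is convex on $\|v\|\le2$.

Put $\varepsilon=\min\{1,u_0/(K+17)\}$, $\sigma_j=\varepsilon/t_j$ and $a_j=\sigma_j/y_j$. By (12), $a_{j+1}\le a_j/2$. Define $q=s^2+\sum_jq_j$, where

$$q_j(v)=\sigma_j^2\Big[a_jT(v/\sigma_j)+4a_j^2\,b\big(\|v\|^2/\sigma_j^2-1\big)\Big].$$

The term $q_j$ vanishes for $\|v\|\le\sigma_j/2$ and is convex for $\|v\|\le2\sigma_j$. For $\|v\|\ge2\sigma_j$,

$$q_j(v)=-2a_jsy+Ka_j\sigma_j^2E(v/\sigma_j)+4a_j^2\|v\|^2+\text{const}.\tag{14}$$

*Smoothness.* The second and third derivatives of $q_j$ are $O(a_j)$ and $O(a_j/\sigma_j)$. So the $\gamma$-Hölder norm of its Hessian is $O(t_j^{\gamma-1}/y_j)$. By (12), this is summable for every $\gamma<1$.

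*Convexity.* At $v\neq0$, let $j$ be the least index with $\|v\|\ge2\sigma_j$. The terms with $i<j$ have positive semidefinite Hessians. By (14), $\nabla^2q(v)$ dominates the Hessian of $s^2-2\bar asy+4a_j^2y^2$, where $\bar a=\sum_{i\ge j}a_i\le2a_j$. This quadratic form is convex, so $q$ is convex.

*Divergence.* Let $j$ be large, $t\in[t_j,2t_j]$ and $v=(2y_j,s)$. By (11) and (12), $2\sigma_j\le\|v\|<\sigma_{j-1}/2$ and $2s\ge(K+17)\sigma_j$. The terms with $i<j$ vanish near $v$. For $i\ge j$, (14) gives

$$\partial_yq_i(v)\le a_i\big[-2s+(K+16)\sigma_j\big]\le-a_i\sigma_j.$$

Thus $-q_y(2y_j,s)\ge\varepsilon^2t_j^{-2}/y_j$. By (13), $(-1)^jD_t(x)\ge\varepsilon^2t_j^{-2}/20$ for large $j$. Since $p(t)=O(t_j^{-2})$, the trajectory diverges by (T2). ■

**Example 4.4** Suppose that (R) holds and $\liminf t^2p(t)>0$, but $t^2p(t)$ has no limit in $(0,\infty]$. Then $\alpha<\infty$, and $r^2/p(1/r)$ has two distinct finite limit points as $r\to0$. Take the $C^\infty$ objective

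$$F=\lambda_0s+\frac{s^2}{5+x}.$$

Here $\ell=s^2/(5+x)$ near $S$. The interval $\{\phi'=\lambda_0/\beta\}$ does not contain $0$, so $h(x)=c/(5+x)$ with $c>0$. The function $B$ is differentiable on $(-2,2)$ and infinite at $\pm2$. The minimizer of $B+\kappa h$ therefore satisfies $B'(x)(5+x)^2=\kappa c$.

Different values of $\kappa$ thus give different minimizers. By Theorem 3.1(ii), the trajectory has two distinct limit points. ■

**Proof of Theorem 2.1.** Sufficiency follows from Theorem 3.1(i) in (b) and (c), from Theorem 3.1(ii) in (d), and from Theorem 3.2 in (e). In (b)–(d), the tail conditions ensure $\alpha<\infty$.

Theorem 4.1 shows that (R) is necessary in every class. Example 4.1(i) proves (a). The remaining conditions are necessary by Example 4.1(iii) in (b), Example 4.3 in (c), and Examples 4.2 and 4.4 in (d). ■

**Remark 4.1** Strict complementarity cannot be omitted for any $\phi$, even with $C^\infty$ data and linear constraints satisfying Slater's condition. By Theorem 4.1, it suffices to show this under (R), which we do next.

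**Example 4.5** Assume (R). Let $F=g(x,s)$, $y_j=4^{-j}$ and $\eta_1=1$. Given $\eta_j$, choose $t_j\ge j$, increasing in $j$, so that

$$\frac{p(t_j)}{4y_j}\le p(2y_jt_j)\le\frac{\eta_j}{jy_j}.$$

This is possible because $\alpha\ge1$ and $p(t)\to0$. Then put $\eta_{j+1}=y_{j+1}^{j+1}p(t_j)$. The objective is $C^\infty$, (H1) and (H3) hold, zero is a multiplier, and $\Sigma_j\le p(t_j)$.

At $t=t_j$ with $j$ large, (8) and (10) exclude $s\ge2y_j$. Hence $g_s\ge p(t_j)\big(1/(4y_j)-1\big)$. By (9), $(-1)^jD_t(x)\ge p(t_j)/50$ for large $j$, and (T2) applies. ■

### D. Consequences

**Corollary 4.1** With $\phi_2$, the whole sequence of Algorithm 2.1 converges for every $C^{2,1}$ program satisfying (H1)–(H3), Slater's condition and $\inf f_0>-\infty$.

For each of $\phi_1,\phi_3,\phi_4,\phi_5$, there is such a program on which every sequence generated by the algorithm diverges. It has two variables, box constraints, and a $C^\infty$ objective with $f_0-f^*\ge\lambda_0\operatorname{dist}(\cdot,S)$ on the box.

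**Proof.** The first statement follows from Theorems 3.3 and 2.1(d). For the second, use Example 4.1(ii). By Theorem 3.3, $\beta_k$ is eventually constant and $\beta_k/r_k$ then doubles at each step. So this ratio visits $[t_j,2t_j]$ for every large $j$. ■

**Corollary 4.2** Let $\nu>0$. The strictly feasible minimizers of $f_0+\mu\sum_i(-f_i)^{-\nu}$ converge to one point as $\mu\to0$, for every $C^\infty$ program satisfying (H1)–(H3) and Slater's condition, if and only if $\nu\le1$.

**Proof.** Let $\phi(t)=|t|^{-\nu}/\nu$ for $t\le-1$, continued by its tangent line for $t\ge-1$. It satisfies (a1)–(a4), and $p(t)=t^{-1-\nu}$ for $t\ge1$.

For large $\beta$ and $r\le1$, (7) and $L\ge f^*$ show that every minimizer has $\phi'(\beta f_i/r)<1$, that is, $\beta f_i/r<-1$ for all $i$. The barrier function with $\mu=r^{1+\nu}/(\nu\beta^\nu)$ majorizes $L$ and agrees with it at these points. The two functions therefore have the same minimizers. Apply Theorem 2.1(d) if $\nu\le1$, and Example 4.2 if $\nu>1$. ■

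Carroll's inverse barrier [15], with $\nu=1$, is thus the last convergent power barrier on this class.

## V. Conclusion

For convex programs satisfying (H1)–(H3), we have characterized the members of Liu's family whose trajectories always converge, in every Hölder class and for analytic data. For $C^\infty$ data the critical tail is $\phi'(-t)\sim ct^{-2}$. Thinner tails let the curvature of the Lagrangian outweigh the inactive constraints, and the trajectory can then oscillate.

The classification concerns the continuous trajectory $r\to0$. We have not characterized convergence along the single sequence $r_k=2^{-k}$ for every $\phi$, although Corollary 4.1 decides it for the five functions of [1] on $C^\infty$ data. Nonconvex programs and the lower-order function $L_{p,1}$ of [1] are not treated.
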